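# Online Logistic Regression with Polylogarithmic Regret via Tempered Implicit Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online logistic regression is a basic model of sequential probability forecasting. Over $T$ rounds, the Bayesian mixture has regret $O(d\log(BT))$ against all $d$-dimensional parameters of norm at most $B$, but it must retain the whole data stream. One-pass second-order methods need only $\tilde O(d^2)$ operations per round, but their logarithmic regret bounds grow at least linearly in $B$. We show that this polynomial dependence on $B$ can be removed. We give a deterministic one-pass algorithm that uses $\tilde O(d^2)$ operations per round and $\tilde O(d^2)$ memory, and has regret $O(d^2\log^2B\,\log^3T)$ on every data sequence and every time interval. Its building block is a Gaussian filter that takes implicit steps on quadratic surrogates, which are required to lie below the loss only on the filter's own confidence ellipsoid. One filter suffices for a well-specified model with adaptively chosen features, and $O(\log T)$ staggered filters suffice for arbitrary data. The results extend to multiclass prediction and to two bandit problems.

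## 1 Introduction

Logistic regression is a standard tool for predicting discrete outcomes from streaming data. In its online form, a learner assigns probabilities to labels one round at a time. Its cumulative logarithmic loss is compared with that of the best parameter of norm at most $B$. The dependence of the regret on $B$ matters because accurate predictors often have large norm. For example, fitting data that are separable with margin $\gamma$ requires $B$ of order at least $1/\gamma$.

Online gradient descent has regret $O(B\sqrt T)$ (Zinkevich, 2003), and the online Newton step has regret $O(de^B\log T)$ (Hazan et al., 2007). Hazan et al. (2014) showed that no proper algorithm achieves $\mathrm{poly}(B)\log T$. The Bayesian mixture is improper and achieves $O(d\log(BT))$ (Kakade and Ng, 2004; Foster et al., 2018). Its implementations sample from the full posterior, at a cost per round that grows polynomially with $T$ (Foster et al., 2018; Di Gennaro et al., 2026). Foster et al. posed the problem of finding an inexpensive alternative. AIOLI (Jézéquel et al., 2020) and its multiclass counterpart FOLKLORE (Agarwal et al., 2022) reduce the cost to $\tilde O(d^2)$ per round, but their regret is $O(dB\log(BT))$.

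A related literature studies Gaussian filters, which replace the posterior by a Gaussian after each observation (Spiegelhalter and Lauritzen, 1990; Opper, 1998). Guarantees are available for independent data with truncated curvature (Bercu et al., 2020; de Vilmarest and Wintenberger, 2021), and for regular designs after a warm start (Lee et al., 2026). For adaptively chosen features, projected one-pass estimators have been developed for logistic bandits (Faury et al., 2022; Lee and Oh, 2025; Zhang et al., 2025). Their guarantees also contain terms that are at least polynomial in $B$.

To our knowledge, no algorithm with $\tilde O(d^2)$ cost per round was known to have regret polynomial in $d$, $\log B$ and $\log T$. This paper provides one.

### 1.1 Contributions

Existing second-order regret analyses use a quadratic that lies below the loss on the whole ball of radius $B$. We impose this requirement only on an ellipsoid of radius $\rho$ in the filter's own metric. The total approximation cost then grows linearly in $\rho$, whereas a comparator needs a deficit of order $\rho^2$ to leave the ellipsoid. A radius that is polylogarithmic in $B$ therefore retains every comparator that never falls far behind the filter. Staggered restarts handle the remaining comparators. The main results are:

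- a projection-free filter whose update costs $\tilde O(d^2)$ for a fixed number of labels (Lemma 3.1);
- a regret bound for this filter against comparators that never fall far behind it (Theorem 4.2);
- regret and confidence bounds, polylogarithmic in $B$, for well-specified models under arbitrary adaptive designs (Theorem 4.4);
- a regret bound, polylogarithmic in $B$ and $T$, for arbitrary sequences and all time intervals (Theorem 4.6);
- $\sqrt T$ bounds, polylogarithmic in $B$, for bandit multiclass prediction and logistic contextual bandits (Corollaries 5.1 and 5.2).

| Method | Regret | Cost per round | One pass | Polylogarithmic in $B$ |
|---|---|---|---|---|
| Online gradient descent | $B\sqrt T$ | $d$ | ✓ | × |
| Online Newton step | $de^B\log T$ | $d^2$ and a projection | ✓ | × |
| Bayesian mixture | $d\log(BT)$ | polynomial in $T$ | × | ✓ |
| AIOLI, FOLKLORE | $dB\log(BT)$ | $d^2$ | ✓ | × |
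| **This paper** | $d^2\log^2B\,\log^3T$ | $d^2$ | ✓ | ✓ |

*Table 1: Guarantees for binary labels on arbitrary sequences. Costs omit logarithmic factors. The last column refers to the regret.*

Section 2 introduces the problem and the source of the factor $B$. Section 3 presents the algorithms, Section 4 their guarantees, and Section 5 the bandit applications. Section 6 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Online logistic regression

In round $t=1,\dots,T$, the learner receives features $\phi_{t,1},\dots,\phi_{t,K}\in\mathbb R^d$. It announces a distribution $p_t$ on $\{1,\dots,K\}$ and then observes a label $y_t$. The loss of a parameter $\theta\in\mathbb R^d$ is

$$
\ell_t(\theta)=\log\sum_{i=1}^K e^{\phi_{t,i}^\top\theta}-\phi_{t,y_t}^\top\theta .
$$

The regret on an interval of rounds is

$$
\mathrm{Reg}_{[a,e]}(\theta)=\sum_{t=a}^{e}\{-\log p_t(y_t)-\ell_t(\theta)\}.
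$$

We write $\mathrm{Reg}_t=\mathrm{Reg}_{[1,t]}$, and empty sums are zero. Binary logistic regression is the case $K=2$, $\phi_{t,1}=x_t$, $\phi_{t,2}=0$. Multiclass logistic regression is the case $\phi_{t,i}=\mathbf e_i\otimes x_t$, where $d$ counts all parameters.

### 2.2 Gaussian filters and implicit updates

Write $\|z\|_H^2=z^\top Hz$. A Gaussian filter stores a mean $m_t$ and a precision matrix $H_t\succ0$, or equivalently the quadratic $Q_t(\theta)=\frac12\|\theta-m_t\|_{H_t}^2$. Given a convex quadratic surrogate $q_t$ for $\ell_t$, it sets

$$
m_t=m_{t-1}-H_{t-1}^{-1}\nabla q_t(m_t),\qquad H_t=H_{t-1}+\nabla^2q_t. \tag{1}
$$

The new mean appears on both sides, so this is an implicit update (Kulis and Bartlett, 2010; Toulis and Airoldi, 2017). Completing the square gives

$$
Q_{t-1}+q_t=b_t+Q_t,\qquad b_t=\min_\theta\{Q_{t-1}(\theta)+q_t(\theta)\}. \tag{2}
$$

This identity is exact however large the step size $H_{t-1}^{-1}$ is. Define the *gap* of round $t$ by $\Delta_t=-\log p_t(y_t)-b_t$. Every $\theta$ with $q_t(\theta)\le\ell_t(\theta)$ then satisfies

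$$
-\log p_t(y_t)-\ell_t(\theta)\le \Delta_t+Q_{t-1}(\theta)-Q_t(\theta). \tag{3}
$$

A regret bound follows if the gaps can be charged to the growth of $H_t$.

### 2.3 The cost of global minorants

Suppose that $q(v)=\log2-v/2+cv^2/2$, which is tangent to $\log(1+e^{-v})$ at zero, lies below that function on $[-B,B]$. Evaluating at $v=B$ gives $c\le1/B$. Thus a globally valid surrogate of this form contributes only a fraction of order $1/B$ of the true curvature. This is the source of the factor $B$ in the existing bounds.

## 3 Tempered implicit filtering

Throughout, $B,K,T\ge2$, and

$$
L=\log(KT),\qquad \beta=\sqrt L,\qquad \Gamma=d\log(KBT)+\min\{dB,\ d^2L\log^2(1+B)\}. \tag{4}
$$

Note that $\Gamma\ge L>1$ and $\Gamma>2$. Given a radius $\rho$, let $\mathcal E_t=\{\theta:\|\theta-m_t\|_{H_t}\le\rho\}$.

### 3.1 The filter

The filter first identifies the labels whose logits could be close to the largest one. If two of these logits have a very uncertain difference, the round is *wide*. Any label is then informative, and the filter makes a step resembling a shallow cut of the ellipsoid method (Grötschel et al., 1988). Otherwise the round is *narrow*. The filter then uses the fixed-point forecast of Agarwal et al. (2022), restricted to those labels. It tempers the curvature of each pair of labels by the width of $\mathcal E_{t-1}$ in the corresponding direction.

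**Algorithm 1 (Tempered implicit filter).**

**Input:** $B$, $T$, $\rho$. Set $m_0=0$ and $H_0=(\Gamma/B^2)I$.

**In round $t$**, omit the index $t$ and write $m=m_{t-1}$ and $P=H_{t-1}^{-1}$.

1. Compute $\mu_i=\phi_i^\top m$ and $\sigma_{ij}=\|\phi_i-\phi_j\|_P$. Choose $i_\star\in\arg\max_i\mu_i$, and let
$$
J=\{j:\mu_{i_\star}-\mu_j\le2\beta\max(\beta,\sigma_{i_\star j})\}.
$$

2. *Wide round.* If some $j_\star\in J$ has $\sigma_{i_\star j_\star}>2\beta$, predict uniformly. After observing $y$, choose $r\in\{i_\star,j_\star\}$ maximizing $\sigma_{ry}$, and set
$$
q(\theta)=\frac\beta2\Big(\xi+\frac{\xi^2}{\rho}\Big)-4L,\qquad \xi=\frac{(\phi_r-\phi_y)^\top(\theta-m)}{\sigma_{ry}}. \tag{5}
$$

3. *Narrow round.* Otherwise, for $w\in\mathrm{conv}\{\phi_i:i\in J\}$ and $i\in J$, define
$$
u_i=\mu_i+\tfrac12\|\phi_i-w\|_P^2,\qquad \pi_i=\frac{e^{u_i}}{\sum_{j\in J}e^{u_j}},\qquad \bar\phi=\sum_{i\in J}\pi_i\phi_i. \tag{6}
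$$
Find such a $w$ with $\|w-\bar\phi\|_P\le1/(2\beta T)$. Predict $p(i)=(1-1/T)\pi_i+1/(KT)$, where $\pi_i=0$ outside $J$.

   If $y\in J$, put $X_i=\phi_i^\top\theta-u_i$ and set
$$
q(\theta)=-\log\pi_y+\sum_{i\in J}\pi_iX_i-X_y+\frac12\sum_{\substack{i,j\in J\\ i<j}}c_{ij}(X_i-X_j)^2,\qquad c_{ij}=\frac{\pi_i\pi_j}{2+2\rho\sigma_{ij}}. \tag{7}
$$
   If $y\notin J$, set
$$
q(\theta)=2L+\frac{\beta\,(\phi_{i_\star}-\phi_y)^\top(\theta-m)}{\max(\beta,\sigma_{i_\star y})}. \tag{8}
$$

4. Update $(m_t,H_t)$ by (1) with $q_t=q$.

Both fixed-point equations in the algorithm are cheap to solve. We count arithmetic operations and evaluations of elementary functions at unit cost.

**Lemma 3.1.** *The implicit update (1) is equivalent to $m_t=m_{t-1}-H_t^{-1}\nabla q_t(m_{t-1})$. A round of Algorithm 1 takes $O(Kd^2+K^3+K^2L^2)$ operations, and $O(d^2)$ numbers are stored between rounds.*

### 3.2 Staggered restarts

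For arbitrary data, we start a fresh filter in every round and discard most filters early. The schedule is of the type used by Hazan and Seshadhri (2009) and György et al. (2012). The forecasts are combined by the specialist rule of Freund et al. (1997).

**Algorithm 2 (Staggered filters).**

**Input:** $B$, $T$ and an integer $k\ge1$. Set $M=\lceil T^{1/k}\rceil$ and $\rho=200k\sqrt\Gamma$.

For $1\le\tau\le T$, the *level* of $\tau$ is the largest $j\le k-1$ such that $M^j$ divides $\tau-1$. Filter $\tau$ is a copy of Algorithm 1 with inputs $B,T,\rho$ and initial weight $W_\tau=1$. It is active from round $\tau$ through round $M^{j+1}\lceil\tau/M^{j+1}\rceil$.

**In round $t$:**

1. Obtain the forecasts $p_t^{(\tau)}$ of the active filters.
2. Predict $p_t=\sum_\tau W_\tau p_t^{(\tau)}/\sum_\tau W_\tau$, summing over active filters.
3. Observe $y_t$. Update each active filter and multiply its weight by $p_t^{(\tau)}(y_t)/p_t(y_t)$.

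## 4 Theoretical analysis

The following normalization is used in all results.

**Assumption 4.1 (Bounded features).** For all $t,i,j$, we have $\|\phi_{t,i}-\phi_{t,j}\|\le1$.

If these differences are instead bounded by $X$, rescaling replaces $B$ by $BX$.

### 4.1 Regret of a single filter

**Theorem 4.2 (Regret of one filter).** *Suppose Assumption 4.1 holds, and run Algorithm 1 with $\rho\ge160\sqrt\Gamma$. Let $\|\theta\|\le B$ and $0\le t\le T$. If $\mathrm{Reg}_s(\theta)\ge-\rho^2/4$ for all $s<t$, then*

$$
\mathrm{Reg}_t(\theta)+\tfrac12\|\theta-m_t\|_{H_t}^2\le40\rho\sqrt\Gamma .
$$

**Remark 4.3.** The tolerance in the hypothesis is quadratic in $\rho$, while the conclusion is linear in $\rho$. Both of the following theorems use this difference. Surrogates that are valid only on a region containing the comparator also appear in bandit convex optimization, where they are combined with restart tests for adversarial losses (Bubeck et al., 2017; Lattimore and György, 2023; Fokkema et al., 2024). Faury et al. (2022) use local quadratic lower bounds for logistic bandits.

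### 4.2 Well-specified models with adaptive designs

When the model is correct, the true parameter is unlikely to fall far behind any forecaster. No restarts are then needed.

**Theorem 4.4 (Adaptive designs).** *Suppose Assumption 4.1 holds and $\|\theta_\star\|\le B$. Let the features depend arbitrarily on the past. Suppose that, given the past and the current features, $y_t$ has distribution $p_t^\star(i)\propto\exp(\phi_{t,i}^\top\theta_\star)$. For $\delta\in(0,1/2)$, run Algorithm 1 with*

$$
\rho=\max\{160\sqrt\Gamma,\ 2\sqrt{\log(1/\delta)}\}.
$$

*With probability at least $1-2\delta$, we have $\theta_\star\in\mathcal E_t$ and $\mathrm{Reg}_t(\theta_\star)\le\rho^2/4$ for all $t\le T$, and*

$$
\sum_{t=1}^T\Big(1-\sum_{i=1}^K\sqrt{p_t(i)p_t^\star(i)}\Big)\le\rho^2/2 .
$$

**Remark 4.5.** The cumulative squared Hellinger error is thus $O(\Gamma+\log(1/\delta))$. This requires no projection, warm start, excitation condition or lower bound on the label probabilities. The ellipsoid also records curvature at the usual scale once it is thin, since $c_{ij}\ge\pi_i\pi_j/4$ whenever $\rho\sigma_{ij}\le1$. Its matrix differs from those of Lee and Oh (2025) and Zhang et al. (2025), so the confidence radii are not directly comparable.

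### 4.3 Arbitrary sequences

We now state the main result. It makes no probabilistic assumption.

**Theorem 4.6 (Regret on arbitrary sequences).** *Under Assumption 4.1, Algorithm 2 satisfies*

$$
\mathrm{Reg}_{[a,e]}(\theta)\le10^4k^2\Gamma\qquad\text{for all }1\le a\le e\le T\text{ and }\|\theta\|\le B.
$$

*At most $k\lceil T^{1/k}\rceil$ filters are active in any round. In particular, $k=\lceil\log_2T\rceil$ gives regret*

$$
O\big(d^2\log^2B\,\log^2T\,\log(KT)\big)
$$

*with $O((Kd^2+K^3+K^2L^2)\log T)$ operations per round and $O(d^2\log T)$ stored numbers.*

**Remark 4.7.** For $B\ge T$, all earlier one-pass bounds in Table 1 are vacuous. For fixed $d$ and $K$, our bound is polylogarithmic in $T$ whenever $B$ is polynomial in $T$. It remains sublinear up to $B=\exp(T^{1/2-\epsilon})$, for any fixed $\epsilon>0$. By the minimum in (4), it is also never more than logarithmic factors above $dB\log(BT)$. For constant $k$, the regret is $O(d^2\log^2B\,\log(KT))$, and $O(T^{1/k})$ filters are active.

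**Remark 4.8.** Restart schemes normally assume a base algorithm with an unconditional regret bound, which Theorem 4.2 does not provide. Our argument uses the interval guarantee to supply its own missing hypothesis. A comparator that falls far behind and still finishes ahead must have gained a large amount on some subinterval. Induction on time rules this out.

**Remark 4.9.** Knowledge of $B$ can be removed. Run Algorithm 2 for each $B=2^{2^i}$ with $0\le i\le\lceil\log_2T\rceil$, and take the Bayesian mixture with a uniform prior. If $\|\theta\|\le2^T$, some grid value lies between $\max(2,\|\theta\|)$ and its square. For larger $\theta$, the trivial regret bound $TL$ suffices. The mixture therefore has $\mathrm{Reg}_T(\theta)=O(k^2d^2L\log^2(2+\|\theta\|))$ for every $\theta\in\mathbb R^d$, at $O(\log T)$ times the cost.

## 5 Applications

In this section, $k=\lceil\log_2T\rceil$ and $U=10^4k^2\Gamma$. Thus $U=\tilde O(d^2)$, where only logarithms of $B$, $K$ and $T$ are hidden.

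### 5.1 Bandit multiclass prediction

Here the learner guesses a label and is told only whether the guess is correct. The environment chooses the features and label before the learner's randomization in that round. We use a reduction by uniform exploration, as in Foster et al. (2018) and Agarwal et al. (2022).

**Corollary 5.1.** *Under Assumption 4.1, there is an algorithm with the cost of Algorithm 2 such that, for every fixed $\theta$ with $\|\theta\|\le B$,*

$$
\mathbb E[\text{number of mistakes}]\le\mathbb E\sum_{t=1}^T\ell_t(\theta)+2\sqrt{KUT}.
$$

### 5.2 Logistic contextual bandits

In each round, the learner chooses one of $A$ adaptively generated vectors $x_{t,a}$ with $\|x_{t,a}\|\le1$. It receives a Bernoulli reward with conditional mean $f_{t,a}=(1+e^{-x_{t,a}^\top\theta_\star})^{-1}$, where $\|\theta_\star\|\le B$. We use Algorithm 2, with $K=2$, as the regression oracle in SquareCB (Foster and Rakhlin, 2020).

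**Corollary 5.2.** *The resulting algorithm takes $\tilde O(Ad^2)$ operations per round, and its actions $a_t$ satisfy*

$$
\mathbb E\sum_{t=1}^T\big(\max_af_{t,a}-f_{t,a_t}\big)\le\sqrt{AUT}.
$$

With AIOLI or FOLKLORE in place of Algorithm 2, both reductions incur a factor $\sqrt B$.

## 6 Conclusion

Online logistic regression admits regret polylogarithmic in both the comparator norm and the horizon, at essentially the cost of a Kalman filter. Our bound exceeds that of the Bayesian mixture by a factor $d$ and logarithmic factors. On separable data it gives a mistake bound with the quadratic dimension dependence of the ellipsoid method. Whether $\tilde O(d)$ regret is possible at the same cost remains open. We have not optimized the constants, analyzed finite-precision arithmetic or evaluated the algorithms empirically.

## Appendix A. Proofs of preliminary results

**Proof of Lemma 3.1.** Since $q_t$ is quadratic,

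$$
\nabla q_t(m_t)=\nabla q_t(m_{t-1})+\nabla^2q_t\,(m_t-m_{t-1}).
$$

Substituting this into (1) gives the stated formula.

Let $\Phi$ be the $K\times d$ matrix with rows $\phi_i^\top$. Computing $P\Phi^\top$ and $S=\Phi P\Phi^\top$ takes $O(Kd^2+K^2d)$ operations and determines all $\sigma_{ij}$. In each case, $\nabla^2q_t=\Phi^\top D\Phi$ for an explicit $K\times K$ matrix $D\succeq0$. The matrix $SD$ has nonnegative eigenvalues, and the Woodbury identity gives

$$
H_t^{-1}=P-P\Phi^\top D(I+SD)^{-1}\Phi P .
$$

These computations take $O(Kd^2+K^3)$ operations in total.

It remains to find $w$ in a narrow round. Put $a_i=P^{1/2}(\phi_i-\phi_{i_\star})$ and $v=P^{1/2}(w-\phi_{i_\star})$, so that $\|a_i\|\le2\beta$ for $i\in J$. Consider

$$
F(v)=\log\sum_{i\in J}\exp\big(\mu_i+\tfrac12\|a_i-v\|^2\big).
$$

Its gradient is $P^{1/2}(w-\bar\phi)$. Its Hessian is $I+\mathrm{Cov}_\pi(a)$, which lies between $I$ and $(1+4L)I$. A gradient step of size $\eta=1/(1+4L)$ multiplies the gradient by $I-\eta G$, where $G$ is an average of Hessians. Each step therefore shrinks the gradient norm by a factor of at most $1-\eta$.

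In the original coordinates the step is $w\leftarrow(1-\eta)w+\eta\bar\phi$, which stays in the convex hull. Starting from $w=\phi_{i_\star}$, the gradient norm is at most $2\beta$. Hence $\lceil(1+4L)\log(4LT)\rceil=O(L^2)$ steps suffice. If $w$ is stored through its convex coefficients, each step takes $O(K^2)$ operations using $S$. ∎

The next lemma is a pairwise form of the self-concordance bound of Bach (2010).

**Lemma A.1.** *Let $u,v\in\mathbb R^J$, let $\pi_i=e^{u_i}/\sum_je^{u_j}$, and put $X=v-u$. With $\psi(x)=x^2/(2+|x|)$, every $y\in J$ satisfies*

$$
\log\sum_{i\in J}e^{v_i}-v_y\ge-\log\pi_y+\sum_i\pi_iX_i-X_y+\frac12\sum_{i<j}\pi_i\pi_j\,\psi(X_i-X_j).
$$

**Proof.** The left side equals $-\log\pi_y+\sum_i\pi_iX_i-X_y+R$, where

$$
R=\log\sum_i\pi_ie^{X_i}-\sum_i\pi_iX_i .
$$

Put $Y_i=X_i-\log\sum_j\pi_je^{X_j}$. Then $\sum_i\pi_ie^{Y_i}=1$, so $R=\sum_i\pi_i(e^{Y_i}-1-Y_i)$.

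We have $e^x-1-x\ge\psi(x)$ for all $x$. For $x\ge0$ this follows from Taylor's formula. For $x=-s<0$ it is equivalent to $e^{-s}\ge(2-s)/(2+s)$, that is, to $\tanh(s/2)\le s/2$. Thus $R\ge\sum_i\pi_i\psi(Y_i)$.

The function $\psi$ is even and convex, and $\psi(2x)\le4\psi(x)$. It follows that

$$
\psi(X_i-X_j)=\psi(Y_i-Y_j)\le2\psi(Y_i)+2\psi(Y_j).
$$

Multiplying by $\pi_i\pi_j$ and summing over all $i,j$ gives $2\sum_{i<j}\pi_i\pi_j\psi(X_i-X_j)\le4R$. ∎

We use two matrix potentials. The first is the usual log-determinant. The second gives a total that does not grow with the number of updates.

**Lemma A.2.** *Let $H\succ0$ and $H_+=H+\sum_nc_nz_nz_n^\top$, where $c_n\ge0$ and $\|z_n\|\le1$. Put $\sigma_n=\|z_n\|_{H^{-1}}$, and suppose $\sum_nc_n\sigma_n^2\le1/4$. With $f(\lambda)=2\beta\log(1+\sqrt\lambda/\beta)$,*

$$
\sum_nc_n\sigma_n^2\le\frac54\log\frac{\det H_+}{\det H},\qquad
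\sum_nc_n\sigma_n^2\min(\sigma_n,\beta)\le3\{\operatorname{tr}f(H^{-1})-\operatorname{tr}f(H_+^{-1})\}.
$$

**Proof.** Let $C=H_+-H$ and $P_s=(H+sC)^{-1}$ for $s\in[0,1]$. Since $z_nz_n^\top\preceq\sigma_n^2H$, we have $C\preceq H/4$. Hence $z_n^\top P_sz_n\ge\frac45\sigma_n^2$. The first claim follows by integrating

$$
\frac{d}{ds}\log\det(H+sC)=\sum_nc_nz_n^\top P_sz_n .
$$

For the second claim, define

$$
\chi(\lambda)=\lambda^2f'(\lambda)=\frac{\beta\lambda^{3/2}}{\beta+\sqrt\lambda}.
$$

With $x=\sqrt\lambda/\beta$, its derivative is $\chi'(\lambda)=\beta x(3+2x)/\{2(1+x)^2\}$, which is nonnegative and increasing. So $\chi$ is increasing and convex, and $\chi(0)=0$.

For $\|z\|\le1$, apply Jensen's inequality in an eigenbasis of $P_s$, placing the remaining mass $1-\|z\|^2$ at zero. This gives $z^\top\chi(P_s)z\ge\chi(z^\top P_sz)$. Since $\frac{d}{ds}P_s=-P_sCP_s$,

$$
-\frac{d}{ds}\operatorname{tr}f(P_s)=\sum_nc_nz_n^\top\chi(P_s)z_n\ge\sum_nc_n\chi\big(\tfrac45\sigma_n^2\big).
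$$

Finally, $\beta\sigma/(\beta+\sigma)\ge\frac12\min(\sigma,\beta)$ implies

$$
\chi\big(\tfrac45\sigma^2\big)\ge(4/5)^{3/2}\chi(\sigma^2)\ge\tfrac13\sigma^2\min(\sigma,\beta).
$$

Integrating over $s$ proves the claim. ∎

## Appendix B. Theoretical analysis for the single filter

Write $\nabla^2q_t=\sum_nc_nz_nz_n^\top$ and $\sigma_n=\|z_n\|_P$, with the following terms.

- For (5), there is one term, with $z=\phi_r-\phi_y$ and $c=\beta/(\rho\sigma_{ry}^2)$.
- For (7), the terms are $z=\phi_i-\phi_j$ and $c=c_{ij}$, over pairs $i<j$ in $J$.
- For (8), the sum is empty.

**Lemma B.1.** *If $\rho\ge4\beta$, every round of Algorithm 1 has the following properties.*

*(a) $q_t(\theta)\le\ell_t(\theta)$ for all $\theta\in\mathcal E_{t-1}$.*

*(b) $\sum_nc_n\sigma_n^2\le1/4$ and $\sum_nc_n\le1/4$.*

*(c) $\Delta_t\le4/T+\sum_nc_n\sigma_n^2\{1+6\rho\min(\sigma_n,\beta)\}$.*

**Proof.** Write $v_i=\phi_i^\top\theta$. We use three elementary facts. First, $\ell_t(\theta)\ge(v_i-v_y)_+$ for every $i$. Second, every $\theta\in\mathcal E_{t-1}$ satisfies $|(\phi_i-\phi_j)^\top(\theta-m)|\le\rho\sigma_{ij}$. Third, for every $g\in\mathbb R^d$,

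$$
\min_\theta\{Q_{t-1}(\theta)+g^\top(\theta-m)\}=-\tfrac12\|g\|_P^2. \tag{9}
$$

**Case 1: a wide round.** Put $\sigma=\sigma_{ry}$. The triangle inequality gives $\sigma\ge\sigma_{i_\star j_\star}/2>\beta$. Since $\mu_y\le\mu_{i_\star}$, $\mu_r\ge\mu_{j_\star}$ and $j_\star\in J$,

$$
\mu_y-\mu_r\le2\beta\sigma_{i_\star j_\star}\le4\beta\sigma .
$$

Therefore

$$
\ell_t(\theta)\ge\frac\beta\sigma(v_r-v_y)_+\ge\beta(\xi-4\beta)_+\ge\frac\beta2(\xi+|\xi|)-4L .
$$

On $\mathcal E_{t-1}$ we have $|\xi|\le\rho$, so $|\xi|\ge\xi^2/\rho$. This proves (a).

Part (b) follows from $c\sigma^2=\beta/\rho\le1/4$ and $\sigma>1$.

For (c), drop the nonnegative quadratic term of (5) and apply (9). This gives $b_t\ge-4L-L/8$. The forecast has loss $\log K\le L$, so $\Delta_t\le6L=6\rho\beta c\sigma^2$.

**Case 2: a narrow round with $y\in J$.** All indices range over $J$. The set $\mathrm{conv}\{\phi_i:i\in J\}$ has diameter at most $4\beta$ in $\|\cdot\|_P$. Put $s_i=u_i-\mu_i=\frac12\|\phi_i-w\|_P^2$. Then

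$$
|s_i-s_j|\le\tfrac12\sigma_{ij}\big(\|\phi_i-w\|_P+\|\phi_j-w\|_P\big)\le4\beta\sigma_{ij}.
$$

Since $X_i=\phi_i^\top(\theta-m)-s_i$, every $\theta\in\mathcal E_{t-1}$ satisfies

$$
|X_i-X_j|\le(\rho+4\beta)\sigma_{ij}\le2\rho\sigma_{ij}.
$$

Hence $\pi_i\pi_j\psi(X_i-X_j)\ge c_{ij}(X_i-X_j)^2$. Restricting the sum in $\ell_t$ to $J$ can only decrease it, so Lemma A.1 proves (a).

For (b), the bound $\sum_{i<j}\pi_i\pi_j\le1/2$ gives

$$
\sum_{i<j}c_{ij}\le\frac14,\qquad \sum_{i<j}c_{ij}\sigma_{ij}^2\le\sum_{i<j}\frac{\pi_i\pi_j\sigma_{ij}}{2\rho}\le\frac\beta\rho\le\frac14 .
$$

For (c), drop the quadratic term of (7) and apply (9) to obtain

$$
b_t\ge-\log\pi_y+s_y-\sum_i\pi_is_i-\tfrac12\|\phi_y-\bar\phi\|_P^2 .
$$

Let $V=\sum_i\pi_i\|\phi_i-\bar\phi\|_P^2=\sum_{i<j}\pi_i\pi_j\sigma_{ij}^2$. Expanding around $\bar\phi$ gives

$$
\begin{aligned}
\sum_i\pi_is_i&=\tfrac12V+\tfrac12\|\bar\phi-w\|_P^2,\\
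s_y&=\tfrac12\|\phi_y-\bar\phi\|_P^2+\tfrac12\|\bar\phi-w\|_P^2+(\phi_y-\bar\phi)^\top P(\bar\phi-w).
\end{aligned}
$$

The inner product has absolute value at most $4\beta/(2\beta T)=2/T$. Thus $b_t\ge-\log\pi_y-V/2-2/T$. Since $T\ge2$, we also have $-\log p(y)\le-\log\pi_y+2/T$. Consequently,

$$
\Delta_t\le\frac4T+\frac V2=\frac4T+\sum_{i<j}c_{ij}\sigma_{ij}^2(1+\rho\sigma_{ij}).
$$

The bound $\sigma_{ij}\le4\beta$ implies $\sigma_{ij}\le4\min(\sigma_{ij},\beta)$, which proves (c).

**Case 3: a narrow round with $y\notin J$.** Put $\alpha=\beta/\max(\beta,\sigma_{i_\star y})\le1$. The definition of $J$ gives $\alpha(\mu_{i_\star}-\mu_y)>2L$. Hence $\ell_t(\theta)\ge\alpha(v_{i_\star}-v_y)\ge q_t(\theta)$ for every $\theta$, which proves (a). Part (b) is trivial. By (9),

$$
b_t=2L-\tfrac12\alpha^2\sigma_{i_\star y}^2\ge L=-\log p(y).
$$

So $\Delta_t\le0$, which proves (c). ∎

**Lemma B.2.** *Under Assumption 4.1, if $\rho\ge4\beta$, then for every data sequence and every $t\le T$,*

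$$
\sum_{s=1}^t\Delta_s\le4+\tfrac52\Gamma+36\rho\sqrt\Gamma .
$$

**Proof.** By Lemma B.1(b), Lemma A.2 applies in every round, and $H_t\preceq H_0+(T/4)I$. It follows that

$$
\log\frac{\det H_t}{\det H_0}\le d\log\Big(1+\frac{TB^2}{4\Gamma}\Big)\le d\log(TB^2)\le2\Gamma .
$$

The second potential is nonnegative, and its initial value satisfies

$$
\operatorname{tr}f(H_0^{-1})=2\beta d\log\Big(1+\frac{B}{\beta\sqrt\Gamma}\Big)\le2\min\Big\{\frac{dB}{\sqrt\Gamma},\ \beta d\log(1+B)\Big\}\le2\sqrt\Gamma .
$$

The last inequality holds because, by (4), either $\Gamma\ge dB$ or $\Gamma\ge\beta^2d^2\log^2(1+B)$. Summing Lemma B.1(c) and telescoping both inequalities of Lemma A.2 gives the result. ∎

**Proof of Theorem 4.2.** We have $Q_0(\theta)\le\Gamma/2$ and $4\le2\Gamma$. Lemma B.2 therefore gives, for all $n\le T$,

$$
Q_0(\theta)+\sum_{s=1}^n\Delta_s\le5\Gamma+36\rho\sqrt\Gamma\le40\rho\sqrt\Gamma\le\rho^2/4. \tag{10}
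$$

We show by induction on $n\le t$ that

$$
\mathrm{Reg}_n(\theta)+Q_n(\theta)\le Q_0(\theta)+\sum_{s=1}^n\Delta_s. \tag{11}
$$

This is an equality for $n=0$. Suppose it holds for some $n<t$. By (10) and the hypothesis $\mathrm{Reg}_n(\theta)\ge-\rho^2/4$, we get $Q_n(\theta)\le\rho^2/2$, that is, $\theta\in\mathcal E_n$. Lemma B.1(a) then shows that (3) holds in round $n+1$, which gives (11) for $n+1$. Combining (10) and (11) at $n=t$ proves the theorem. ∎

**Proof of Theorem 4.4.** The process

$$
\exp\{-\mathrm{Reg}_t(\theta_\star)\}=\prod_{s\le t}\frac{p_s(y_s)}{p_s^\star(y_s)}
$$

is a nonnegative martingale with mean one. By Ville's inequality, with probability at least $1-\delta$ we have $\mathrm{Reg}_t(\theta_\star)\ge-\log(1/\delta)\ge-\rho^2/4$ for all $t\le T$. On this event, Theorem 4.2 gives $\mathrm{Reg}_t(\theta_\star)\le\rho^2/4$ and $Q_t(\theta_\star)\le\rho^2/2$ for all $t\le T$.

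Let $h_t=1-\sum_i\sqrt{p_t(i)p_t^\star(i)}$. Given the past and the current features, $\sqrt{p_t(y_t)/p_t^\star(y_t)}$ has mean $1-h_t\le e^{-h_t}$. Hence

$$
\mathbb E\exp\Big\{\sum_{t\le T}h_t-\tfrac12\mathrm{Reg}_T(\theta_\star)\Big\}\le1 .
$$

By Markov's inequality, $\sum_th_t\le\frac12\mathrm{Reg}_T(\theta_\star)+\log(1/\delta)$ with probability at least $1-\delta$. On the intersection of the two events, this is at most $\rho^2/8+\rho^2/4$. ∎

## Appendix C. Theoretical analysis for staggered filters

Write $\mathrm{Reg}$ for the regret of Algorithm 2 and $\mathrm{Reg}^{(\tau)}$ for that of filter $\tau$. Call $[\tau,e]$ a *segment* if filter $\tau$ is active throughout it.

**Lemma C.1.** *Algorithm 2 has the following properties.*

*(a) At most $kM$ filters are active in any round.*

*(b) Every interval in $\{1,\dots,T\}$ is a disjoint union of at most $k$ segments.*

*(c) On every segment, $\mathrm{Reg}_{[\tau,e]}(\theta)\le\mathrm{Reg}^{(\tau)}_{[\tau,e]}(\theta)+L$ for all $\theta$.*

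**Proof.** Divide the rounds into consecutive blocks of length $M^{j+1}$. A filter of level $j$ is active only within the block in which it starts. Each block contains at most $M$ starting times of level $j$, which proves (a).

If a filter of level $j<k-1$ ends in round $e<T$, then $M^{j+1}$ divides $e$, so $e+1$ has level at least $j+1$. A filter of level $k-1$ stays active through round $T\le M^k$. Starting at the left endpoint of an interval and moving from each filter to the one that starts just after it ends proves (b).

Assign weight one to filters that have not started, and freeze the weights of those that have ended. Each update preserves the total active weight, so all weights always sum to $T$. After round $e$,

$$
\exp\{\mathrm{Reg}_{[\tau,e]}(\theta)-\mathrm{Reg}^{(\tau)}_{[\tau,e]}(\theta)\}=\prod_{t=\tau}^e\frac{p_t^{(\tau)}(y_t)}{p_t(y_t)}=W_\tau\le T .
$$

Since $\log T\le L$, this proves (c). ∎

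**Proof of Theorem 4.6.** Fix $\theta$ with $\|\theta\|\le B$ and omit it from the notation. Let $U_0=41k\rho\sqrt\Gamma=8200k^2\Gamma$. Since $L\le\Gamma\le\rho\sqrt\Gamma$ and $\rho^2/4=50k\rho\sqrt\Gamma$,

$$
U_0+2L\le\rho^2/4. \tag{12}
$$

We prove by induction on $t$ that every interval ending by round $t$ has regret at most $U_0$. The claim is trivial for $t=0$. Assume it for $t-1$.

Every forecast gives each label probability at least $1/(KT)$, and $\ell_t\ge0$. One round therefore adds at most $L$ to the regret. It follows that

$$
\mathrm{Reg}_{[a,e]}\le U_0+L\qquad\text{whenever }e\le t. \tag{13}
$$

We claim that every segment $[\tau,e]$ with $e\le t$ satisfies

$$
\mathrm{Reg}_{[\tau,e]}\le41\rho\sqrt\Gamma. \tag{14}
$$

We may assume $\mathrm{Reg}_{[\tau,e]}>0$. For $\tau\le s<e$, inequality (13) then gives

$$
\mathrm{Reg}_{[\tau,s]}=\mathrm{Reg}_{[\tau,e]}-\mathrm{Reg}_{[s+1,e]}\ge-U_0-L .
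$$

The interval $[\tau,s]$ is also a segment. By Lemma C.1(c) and (12),

$$
\mathrm{Reg}^{(\tau)}_{[\tau,s]}\ge-U_0-2L\ge-\rho^2/4 .
$$

Thus filter $\tau$ satisfies the hypothesis of Theorem 4.2, and $\mathrm{Reg}^{(\tau)}_{[\tau,e]}\le40\rho\sqrt\Gamma$. A second application of Lemma C.1(c) proves (14).

By Lemma C.1(b) and (14), every interval ending in round $t$ has regret at most $41k\rho\sqrt\Gamma=U_0$. This completes the induction.

The cost follows from Lemmas 3.1 and C.1(a). For $k=\lceil\log_2T\rceil$ we have $M=2$, and (4) gives $\Gamma=O(d^2L\log^2B)$. ∎

## Appendix D. Proofs for the applications

**Proof of Corollary 5.1.** The bound is trivial if $KU\ge T$, so assume $\epsilon=\sqrt{KU/T}<1$. In round $t$, compute the forecast $p_t$ that Algorithm 2 would make on the current features. With probability $\epsilon$, guess uniformly. Otherwise, draw the guess from $p_t$.

Pass the round to Algorithm 2 only if the guess was uniform and correct, in which case the label is known. Given the past, the features and the label, this happens with probability $\epsilon/K$. Theorem 4.6 bounds the regret on the passed rounds by $U$. Taking expectations gives

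$$
\mathbb E\sum_{t=1}^T\{-\log p_t(y_t)-\ell_t(\theta)\}\le KU/\epsilon .
$$

The conditional probability of a mistake is at most $\epsilon+1-p_t(y_t)\le\epsilon-\log p_t(y_t)$. Summing over rounds and using $\epsilon T+KU/\epsilon=2\sqrt{KUT}$ proves the claim. ∎

**Proof of Corollary 5.2.** Let $\hat f_{t,a}$ be the reward probability that Algorithm 2 would forecast on $x_{t,a}$, and let $\hat a$ maximize it. For a parameter $\gamma>0$, SquareCB plays each $a\ne\hat a$ with probability

$$
\nu_a=\frac1{A+\gamma(\hat f_{t,\hat a}-\hat f_{t,a})},
$$

and plays $\hat a$ with the remaining probability. The chosen action and its reward are passed to Algorithm 2. Lemma 3 of Foster and Rakhlin (2020) states that, for arbitrary vectors $\hat f_t,f_t\in[0,1]^A$, this distribution satisfies

$$
\sum_a\nu_a\big(\max_{a'}f_{t,a'}-f_{t,a}\big)\le\frac{2A}\gamma+\frac\gamma4\sum_a\nu_a(\hat f_{t,a}-f_{t,a})^2 .
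$$

The expectation of $\mathrm{Reg}_T(\theta_\star)$ is the expected sum of the Kullback–Leibler divergences from the true reward distributions to the forecasts. Pinsker's inequality and Theorem 4.6 therefore give

$$
\mathbb E\sum_{t=1}^T(\hat f_{t,a_t}-f_{t,a_t})^2\le U/2 .
$$

The expected bandit regret is at most $2AT/\gamma+\gamma U/8$. Taking $\gamma=4\sqrt{AT/U}$ proves the bound. Each round requires $A$ forecasts and one update, which gives the stated cost. ∎

## References

- Agarwal, N., Kale, S. and Zimmert, J. (2022). Efficient methods for online multiclass logistic regression. *ALT*.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*.
- Bercu, B., Godichon-Baggioni, A. and Portier, B. (2020). An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. *SIAM Journal on Control and Optimization*.
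- Bubeck, S., Lee, Y. T. and Eldan, R. (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- de Vilmarest, J. and Wintenberger, O. (2021). Stochastic online optimization using Kalman recursion. *JMLR*.
- Di Gennaro, F., Chakraborty, S. and Zhivotovskiy, N. (2026). Efficient logistic regression with mixture of sigmoids. Preprint.
- Faury, L., Abeille, M., Jun, K.-S. and Calauzènes, C. (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
- Fokkema, H., van der Hoeven, D., Lattimore, T. and Mayo, J. (2024). Online Newton method for bandit convex optimisation. *COLT*.
- Foster, D., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2018). Logistic regression: The importance of being improper. *COLT*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.
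- Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- György, A., Linder, T. and Lugosi, G. (2012). Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*.
- Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Hazan, E., Koren, T. and Levy, K. (2014). Logistic regression: Tight bounds for stochastic and online optimization. *COLT*.
- Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.
- Jézéquel, R., Gaillard, P. and Rudi, A. (2020). Efficient improper learning for online logistic regression. *COLT*.
- Kakade, S. and Ng, A. (2004). Online bounds for Bayesian algorithms. *NIPS*.
- Kulis, B. and Bartlett, P. (2010). Implicit online learning. *ICML*.
- Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.
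- Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442.
- Lee, J. and Oh, M. (2025). Improved online confidence bounds for multinomial logistic bandits. *ICML*.
- Opper, M. (1998). A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks*. Cambridge University Press.
- Spiegelhalter, D. and Lauritzen, S. (1990). Sequential updating of conditional probabilities on directed graphical structures. *Networks*.
- Toulis, P. and Airoldi, E. (2017). Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Annals of Statistics*.
- Zhang, Y.-J., Xu, S.-A., Zhao, P. and Sugiyama, M. (2025). Generalized linear bandits: Almost optimal regret with one-pass update. *NeurIPS*.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
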